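# On the Best Convergence Order of Limited-Memory Quasi-Newton Methods and Their Cyclic Incremental Versions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper determines how the attainable order of superlinear convergence depends on memory. We consider first-order methods, possibly randomized, that work in exact arithmetic, keep $m$ vectors of $\mathbb R^d$, and form new vectors by linear combination. For strongly convex objectives with $\theta$-Hölder Hessian and $6\le m\le d$, the best R-order per gradient evaluation is $\exp(\Theta(\ln(1+\theta m)/d))$, with absolute constants. The same law holds per pass for cyclic incremental methods on finite sums. It is attained by a method that stores $O(md)$ numbers and represents a symmetric rank-1 (SR1) matrix implicitly. The matching impossibility result allows coefficients that depend arbitrarily on the whole history. For Lipschitz Hessians, $d^{a}$ vectors therefore come within a constant factor of the efficiency of full memory for every fixed $a\in(0,1]$, whereas $d^{o(1)}$ vectors do not.

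**INDEX TERMS** quasi-Newton method, limited memory, symmetric rank-1, order of convergence, lower bound, incremental optimization.

## I. INTRODUCTION

We are concerned with the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where $f$ is smooth and strongly convex and only values and gradients are available.

Chen, Lam and Chan [1] studied the cubic regularized SR1 method of Benson and Shanno [2], counting its superlinear steps in the manner of [3]. They also proposed an incremental version for (1), which stores a $d\times d$ matrix for each component. They identified this storage as an obstacle and left a limited-memory version to future work. Other superlinear results for SR1 [4] and for incremental methods [5]–[7] also use full matrices. The underlying question is how much superlinear convergence any method can retain when its memory is reduced.

The classical measure for such a comparison is the *efficiency*, the logarithm of the R-order per gradient evaluation. Efficiency $\gamma$ corresponds to about $\gamma^{-1}\ln\ln(1/\epsilon)$ evaluations for accuracy $\epsilon\to0$. For Lipschitz Hessians, two benchmarks are known. With a full matrix, the method of Shamanskii [8] has efficiency of order $(\ln d)/d$, as computed by Brent [9]. With a few vectors, restarted conjugate gradients converge $d$-step quadratically [10], which corresponds to efficiency of order $1/d$.

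Little is known between these cases. The standard guarantee for limited-memory BFGS is linear [11]. The superlinear rate in [12] uses Hessian information and a further condition on the approximation error. Memory lower bounds such as [13]–[15] treat nonsmooth objectives or streaming problems. Lower bounds for matrix-vector products, such as [16], need a dimension larger than the number of iterations. To our knowledge, the dependence of the best order on memory has not been determined.

Our main contributions concern the class of methods defined in Section II-A, in exact arithmetic.

- We give a globally convergent method with $m$ vectors and $O(md)$ stored numbers whose efficiency is $\Omega(\ln(1+\theta m)/d)$ on strongly convex functions with $\theta$-Hölder Hessian (see *Theorem 1*).
- We prove that no method in the class does better by more than a constant factor (see *Theorems 2 and 3*). For fixed $\theta$ and $m\to\infty$, the two bounds differ by a factor $2+o(1)$.
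- We obtain the same law per pass for cyclic incremental methods, where $m$ is the total memory (see *Theorem 4*).

Three ingredients are borrowed. Reusing one Hessian approximation for many steps is due to Shamanskii [8]. Representing an inverse by block Krylov vectors and a block Hankel matrix comes from computer algebra [17]. Conditioning a Gaussian matrix on adaptive queries is standard in query complexity [18]. The main new difficulty is in the lower bound: in fixed dimension a method eventually *knows* the Hessian very accurately. We show that it still cannot quickly *form* the Newton direction.

Section II defines the class of methods and the algorithm. Section III proves both bounds, Section IV treats finite sums, and Section V concludes.

*Mathematical Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $e_1$ is the first coordinate vector, and $x^*$ is the minimizer. Constants $C$ may change from line to line. They may depend on the dimension and other fixed parameters, but never on the iteration.

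## II. ALGORITHM DEFINITION

Until Section IV, $f$ is treated as a single function.

### A. METHODS WITH MEMORY $m$

*Definition 1.* A *method with memory $m$* first chooses a matrix $P$ and a subspace $\mathcal M_0$, independently of $f$. For $k=0,1,\dots$, it chooses $x_k$, receives $f(x_k)$ and $\nabla f(x_k)$, and chooses a subspace $\mathcal M_{k+1}$, subject to

$$x_k\in\mathcal M_k,\qquad \mathcal M_{k+1}\subseteq\mathcal M_k+\operatorname{span}\{P\nabla f(x_k)\},\qquad \dim\mathcal M_k\le m.\tag{2}$$

All choices may be arbitrary measurable functions of a random seed and of all answers received so far.

Here $\mathcal M_k$ is the span of the stored vectors and $P$ is a fixed preconditioner. Scalar storage and computation are free. Trial points of a line search count among the $x_k$.

Limited-memory BFGS and SR1 with $r$ pairs and initial matrices proportional to $P$ have memory $2r+2$. With $P=I$, the cubic shift of the secant equation in [1], [2] needs no further vector. Nonlinear conjugate gradients and Anderson acceleration are also covered. Some structural restriction is unavoidable in exact arithmetic, since one real number can encode a matrix.

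For $\theta\in(0,1]$, let $\mathcal F_\theta$ consist of the $C^2$ functions on $\mathbb R^d$ with

$$I\preceq\nabla^2f(x)\preceq3I,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\|x-y\|^\theta .$$

The efficiency of a run with $x_k\to x^*$ is

$$\operatorname{eff}=\liminf_{k\to\infty}\frac1k\ln\ln\frac1{\|x_k-x^*\|},\tag{3}$$

so that its R-order is $\exp(\operatorname{eff})$. A run that stops at $x^*$ has efficiency $+\infty$, and one that does not converge to $x^*$ has efficiency $0$.

Let $\mathcal E(d,m,\theta)$ be the supremum of all $\gamma$ such that some method with memory $m$ has $\operatorname{eff}\ge\gamma$ almost surely on each $f\in\mathcal F_\theta$. The value $m=d$ imposes no restriction on the method.

### B. AN SR1 MATRIX THAT NEED NOT BE STORED

Consider a quadratic with Hessian $H\succ0$, and independent steps $S=[s_1,\dots,s_d]$. The inverse SR1 updates, started from the zero matrix, produce the compact form [19]

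$$SG^{-1}S^T=H^{-1},\qquad G=S^THS.\tag{4}$$

Fix a block size $b\le d$ and vectors $v_1,\dots,v_b$. We use each gradient difference as a later step:

$$s_i=v_i\quad(i\le b),\qquad s_{i+b}=Hs_i.\tag{5}$$

This choice has two consequences. First, $s_{tb+i}=H^tv_i$. A product with $S$ or $S^T$ therefore costs only $\ell-1$ products with $H$, where $\ell=\lceil d/b\rceil$. Second,

$$G_{ij}=G_{ji},\qquad G_{ij}=G_{i+b,\,j-b}\quad\text{if } j-i>b.\tag{6}$$

The last rule reduces $|i-j|$. Hence $G$ is determined by the at most $d(b+1)$ entries $G_{ij}=s_{i+b}^Ts_j$ with $i\le j\le i+b$.

### C. THE KRYLOV SR1 METHOD

At a base point $\bar x$ with gradient $\bar g\ne0$, products with the Hessian are replaced by

$$\mathcal D(v)=\frac{\|v\|}{\|\bar g\|}\left[\nabla f\Big(\bar x+\frac{\|\bar g\|}{\|v\|}v\Big)-\bar g\right],\qquad \mathcal D(0)=0.$$

**Algorithm 1** (Krylov SR1)

*Input:* a point $x_0$, an upper bound $L$ on the Hessian, and integers $1\le b\le d$ and $J\ge1$.

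Draw a diagonal matrix $\Gamma$ with independent entries uniform in $[1/2,1]$, and independent standard Gaussian vectors $v_1,\dots,v_b$. Replace $f$ by $x\mapsto f(\Gamma x)$. Set $\bar x=\Gamma^{-1}x_0$ and evaluate $\bar g$. Repeat the following cycle while $\bar g\neq0$.

1. Set $\tilde s_i=v_i$ for $i\le b$. For $i=1,\dots,d$, compute $\tilde s_{i+b}=\mathcal D(\tilde s_i)$, record $\tilde G_{ij}=\tilde s_{i+b}^T\tilde s_j$ for $i\le j\le\min(i+b,d)$, and discard $\tilde s_i$. The other entries of $\tilde G$ are defined by (6) and are not stored.
2. Set $y_0=\bar x$. For $j=0,\dots,J-1$, set $y_{j+1}=y_j-\operatorname{Solve}(\nabla f(y_j))$ and evaluate $\nabla f(y_{j+1})$.
3. Evaluate the gradient at $\bar x-\bar g/L$. The next base point is whichever of this point and $y_J$ has the smaller gradient norm.

The subroutine $\operatorname{Solve}(r)$ has three steps.

- (a) Set $u_0=r$ and $u_t=\mathcal D(u_{t-1})$ for $1\le t<\ell$. Record $h_{tb+i}=v_i^Tu_t$ whenever $1\le i\le b$ and $tb+i\le d$.
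- (b) Solve $\tilde Gc=h$ by at most $d$ conjugate gradient steps. If nonpositive curvature is met, set $c=0$.
- (c) With $w_t=\sum_{i=1}^b c_{tb+i}v_i$, where $c_j=0$ for $j>d$, return $w_0+\mathcal D(w_1+\mathcal D(w_2+\cdots+\mathcal D(w_{\ell-1})))$.

A cycle uses at most $d+1+J(2\ell-1)$ gradients.

Step 1 keeps $\bar x$, $\bar g$, the $v_i$, a window of $b$ steps, and one incoming gradient. Steps 2 and 3 keep at most $b+5$ vectors, again including the incoming gradient. In the original variables, Algorithm 1 is thus a method with memory $2b+4$ and $P=\Gamma^2$. Its total storage, including scalars and workspace, is $O(bd)$.

## III. CONVERGENCE RESULTS

### A. THE ORDER OF ALGORITHM 1

The random scaling removes any need for assumptions on the spectrum or on the independence of the steps.

*Lemma 1.* Let $H_*\succ0$ and $H=\Gamma H_*\Gamma$. Almost surely, the matrix $S$ defined by (5) is nonsingular.

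*Proof:* The discriminant of the characteristic polynomial of $H$ is a polynomial in the entries of $\Gamma$. We show by induction on $d$ that it is nonzero. Set the last entry of $\Gamma$ to zero, and choose the others so that the leading block of $H$ has distinct positive eigenvalues. All $d$ eigenvalues are then distinct.

Thus $H$ almost surely has simple spectrum, and so has a cyclic vector $v$. Let $n_i$ be the number of indices in $\{1,\dots,d\}$ congruent to $i$ modulo $b$. For $v_i=H^{n_1+\dots+n_{i-1}}v$, the columns of $S$ are a permutation of $v,Hv,\dots,H^{d-1}v$. Hence $\det S$ is a nonzero polynomial in $v_1,\dots,v_b$. ∎

*Theorem 1.* Let $f$ be $C^2$ with $\mu I\preceq\nabla^2f\preceq LI$, where $\mu>0$. Suppose that $\|\nabla^2f(x)-\nabla^2f(x^*)\|=O(\|x-x^*\|^\theta)$ near $x^*$. From any starting point, Algorithm 1 almost surely converges to $x^*$, and

$$\operatorname{eff}\ge\frac{\ln(1+\theta J)}{d+1+J(2\lceil d/b\rceil-1)}.\tag{7}$$

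*Proof:* We work in the scaled variables, where $(\mu/4)I\preceq\nabla^2f\preceq LI$. Step 3 multiplies $\|\bar g\|$ by at most $1-\mu/(4L)$, so the base points converge to $x^*$.

Let $H=\nabla^2f(x^*)$, and define $S$ and $G$ by (4) and (5). By Lemma 1, $G\succ0$ almost surely. Consider a cycle in which $e=\|\bar x-x^*\|$ is small. Since $\|\bar g\|\le Le$, integrating the Hessian along a segment gives

$$\|\mathcal D(v)-Hv\|\le Ce^\theta\|v\|\qquad\text{for all }v.$$

By induction, $\tilde s_i=s_i+O(e^\theta)$. Hence $\tilde G=G+O(e^\theta)$ is positive definite, and step (b) solves its system exactly. In the same way,

$$h=S^Tr+O(e^\theta\|r\|),\qquad c=G^{-1}S^Tr+O(e^\theta\|r\|),$$

and step (c) returns $Sc+O(e^\theta\|c\|)$. By (4),

$$\operatorname{Solve}(r)=H^{-1}r+O(e^\theta\|r\|).$$

If $\|y_j-x^*\|\le e$, then $\nabla f(y_j)=H(y_j-x^*)+O(e^\theta\|y_j-x^*\|)$. Therefore

$$\|y_{j+1}-x^*\|\le Ce^\theta\|y_j-x^*\|.\tag{8}$$

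It follows that the next base point has error at most $Ce^{1+\theta J}$.

Since the base errors tend to zero, after $t$ cycles we have $\ln(1/e)\ge C^{-1}(1+\theta J)^t$ for large $t$. Every point evaluated in such a cycle is within $Ce$ of $x^*$. Dividing by the length of a cycle gives (7). ∎

By (8), each inner step is superlinear and costs $O(d/b)$ gradients. We next show that such a cost cannot be avoided.

### B. SHORT PROGRAMS CANNOT INVERT A RANDOM MATRIX

We use quantifier elimination and the standard dimension theory of semialgebraic sets [20]. We also use Wongkew's theorem [21] in the following form. Within a unit ball of $\mathbb R^n$, the $\delta$-neighborhood of the zero set of a nonzero polynomial has volume at most $C\delta$, where $C$ depends only on $n$ and the degree.

*Lemma 2.* Let $Z_\lambda\subset\mathbb R^n$ be a semialgebraic family. Let $\xi$ be uniform on a fixed convex body, or Gaussian with identity covariance and any mean. Whenever $\dim Z_\lambda<n$,

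$$\Pr\{\operatorname{dist}(\xi,Z_\lambda)\le\delta\}\le C\delta,$$

where $C$ is independent of $\lambda$, $\delta$ and the mean.

*Proof:* The family is defined by sign conditions on finitely many polynomials. A member with empty interior lies in the zero set of the product of those polynomials that do not vanish identically at $\lambda$. This product has bounded degree. Apply Wongkew's theorem on the cubes of a unit grid, and sum against the density of $\xi$. ∎

A *program of width $w$ and length $Q$* consists of matrices $M_1,\dots,M_Q$, called gates, vectors $a_1,\dots,a_Q$, and $w-1$ fixed columns. Given an input $\zeta\in\mathbb R^d$, let $X_0\in\mathbb R^{d\times w}$ consist of $\zeta$ followed by the fixed columns. Given coefficients $\pi=(\alpha_j,\beta_j)_{j\le Q}\in\mathbb R^{2wQ}$, the program executes

$$X_j=X_{j-1}+(M_jX_{j-1}\alpha_j+a_j)\beta_j^T,\qquad j=1,\dots,Q.\tag{9}$$

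Its output is the last column of $X_Q$, which has the form $T_\pi\zeta+t_\pi$. The linear part $T_\pi\zeta$ is the output when the $a_j$ and the fixed columns are set to zero. Thus $T_\pi$ depends only on $\pi$ and the gates.

From now on, $A$ is uniformly distributed on the symmetric matrices with $\|A-2I\|\le1/4$. The next lemma holds for all coefficients at once, however large they are and however they depend on $A$.

*Lemma 3.* Fix matrices $C_j,D_j$ and a symmetric $B$ with $\|B\|\le1/4$. Let the gates be $M_j=C_jA+D_j$, and put $\nu=2wQ+2Q+3$. With probability at least $1-C\delta^{1/(Q+1)}$, for every $\pi$ the matrix $(A+B)^{-1}-T_\pi$ has fewer than $\nu$ singular values below $\delta$. The constant $C$ depends only on $d,w,Q$.

*Proof:* We may assume that $\nu\le d$ and that $\sigma:=(3\delta)^{1/(Q+1)}\le1/2$.

Run the linear part of the program on an input $r$. Put $y_j=X_{j-1}\alpha_j$ for $j\le Q$ and $y_{Q+1}=T_\pi r$. Let $V_j=\operatorname{span}\{y_1,\dots,y_j\}$, with $V_0=\{0\}$. The vector $y_j$ depends on $A$ only through its restriction to $V_{j-1}$.

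Let $Z$ be the set of symmetric matrices $A'$ for which there exist coefficients $\pi$, an input $r\in\mathbb R^{d-\nu+1}\times\{0\}$, an index $j\le Q+1$ and a vector $y$ such that, in the run with $A'$ in place of $A$,

$$y\in V_j\setminus V_{j-1},\qquad (A'+B)y-r\in V_{j-1}.\tag{10}$$

These sets form a semialgebraic family with parameters $B,C_j,D_j$.

We first show that $Z$ has positive codimension. Fix $j$, $\pi$, $r$, and the coefficients of $y$ in terms of $y_1,\dots,y_j$. These choices involve at most $2wQ+(d-\nu+1)+(Q+1)$ real parameters. Now specify $A'$ successively on $V_1,\dots,V_j$, and then on the remaining directions. By symmetry, extending $A'$ from a subspace of dimension $i$ to one of dimension $i+1$ takes $d-i$ parameters. Without a constraint, these counts would sum to $d(d+1)/2$.

However, (10) determines the extension from $V_{j-1}$ to $V_j$. This saves at least $d-Q$ parameters. Therefore

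$$\dim Z\le\frac{d(d+1)}2+2wQ+2Q+2-\nu<\frac{d(d+1)}2.$$

We next show that if the conclusion fails for $A$, then $A$ is close to $Z$. In that case, for some $\pi$, the matrix $(A+B)^{-1}-T_\pi$ has norm below $\delta$ on a subspace of dimension $\nu$. This subspace contains a unit vector $r\in\mathbb R^{d-\nu+1}\times\{0\}$.

Put $u=(A+B)^{-1}r$ and $\Delta_j=\operatorname{dist}(u,V_j)$. Then $\Delta_0\ge1/3$ and $\Delta_{Q+1}\le\delta$. Hence there is a first index $j$ with $\Delta_j\le\sigma\Delta_{j-1}$, and for this index $\Delta_{j-1}>0$.

Let $y$ be the projection of $u$ onto $V_j$, and let $\Pi$ be the projector onto $V_{j-1}^\perp$. Then

$$\|\Pi y\|\ge\Delta_{j-1}/2,\qquad \|\Pi(r-(A+B)y)\|\le3\Delta_j.$$

A suitable multiple of a reflection of $V_{j-1}^\perp$ gives a symmetric matrix $F$ that vanishes on $V_{j-1}$ and satisfies

$$Fy=\Pi(r-(A+B)y),\qquad \|F\|\le6\sigma.$$

Replacing $A$ by $A+F$ leaves $y_1,\dots,y_j$ unchanged and makes (10) true. Thus $A+F\in Z$, and Lemma 2 completes the proof. ∎

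The coefficients may also depend on the input. The following lemma covers this freedom.

*Lemma 4.* Fix a program and a matrix $R$. Suppose that, for every $\pi$, the matrix $R-T_\pi$ has fewer than $\nu$ singular values below $\delta$. Let $U,W$ be subspaces with

$$\dim U-\dim W\ge\nu+2wQ.\tag{11}$$

If $\zeta$ is Gaussian on $U$ with identity covariance and any mean, then

$$\Pr\{\exists\pi:\ \operatorname{dist}(R\zeta-T_\pi\zeta-t_\pi,\,W)\le\delta^2\}\le C\delta,$$

where $C$ depends only on $d,w,Q$.

*Proof:* Let $\Pi$ be the projector onto $W^\perp$, and put $K_\pi=\Pi(R-T_\pi)|_U$. By interlacing, $K_\pi$ has at least $\dim U-\dim W-\nu+1$ singular values that are at least $\delta$. By (11), this number is at least $s:=2wQ+1$.

Hence $K_\pi K_\pi^T\succeq\delta^2YY^T$ for some $d\times s$ matrix $Y$ with orthonormal columns. By the Cauchy–Binet formula, some $s$ rows of $Y$ have determinant at least $2^{-d/2}$ in absolute value. The same rows of $K_\pi$ then have smallest singular value at least $2^{-d/2}\delta$.

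Let $Z\subset U$ consist of the points that, for some $\pi$, satisfy $s$ of the equations $K_\pi\zeta=\Pi t_\pi$ whose rows are linearly independent. Then

$$\dim Z\le2wQ+\dim U-s<\dim U.$$

Every $\zeta$ in the stated event is within $2^{d/2}\delta$ of $Z$. The sets $Z$ form a semialgebraic family whose parameters are the program, $R$, $\Pi$ and an orthonormal basis of $U$. Lemma 2 now applies. ∎

### C. A BOUND FOR ALL METHODS WITH MEMORY $m$

*Theorem 2.* Let $6\le m\le d$. Let $J,q$ be positive integers satisfying either

$$\text{(i)}\quad(2J+50m)q\le d,\qquad\text{or}\qquad\text{(ii)}\quad q=1\ \text{ and }\ 2J+3\le d.$$

Put $\Lambda=1+\theta(J+1)$. For every method with memory $m$, there are $f\in\mathcal F_\theta$ and $C$ such that, with probability at least $1/2$,

$$\|x_k-x^*\|\ge\exp\big(-C\Lambda^{k/(Jq)}\big)\qquad\text{for all }k.\tag{12}$$

Consequently, $\mathcal E(d,m,\theta)\le(\ln\Lambda)/(Jq)$.

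*Proof:* We construct a random objective whose Hessian receives a new perturbation at each of a sequence of scales.

**Step 1: The objective.** Let $E_1,E_2,\dots$ be symmetric matrices with independent centered Gaussian entries on and above the diagonal, of variance $2$ on the diagonal and $1$ elsewhere. They are independent of each other, of $A$, and of the seed. Fix a small $\delta_0>0$. Put $\rho_1=1$ and

$$\delta_p=\delta_0e^{-p},\qquad \varepsilon_p=\delta_p^2\rho_p^\theta,\qquad \rho_{p+1}=\frac{\varepsilon_p\rho_p}{6}\Big(\frac{\varepsilon_p\delta_p^2}{3}\Big)^J.\tag{13}$$

Then $\ln(1/\rho_{p+1})=\Lambda\ln(1/\rho_p)+O(p)$, so

$$\ln(1/\rho_{p+1})\le C\Lambda^p.\tag{14}$$

Starting from $A_0=A$ and $c_0=0$, define

$$A_p=A_{p-1}+\varepsilon_pE_p,\qquad z_p=\varepsilon_p\rho_pA_p^{-1}e_1,\qquad c_p=c_{p-1}+z_p.$$

The inverses exist almost surely. Let $\chi$ be a smooth radial function equal to $1$ for $\|v\|\le1/2$ and to $0$ for $\|v\|\ge1$. Set

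$$\psi_p(v)=\chi(v)\big(\tfrac12v^TE_pv-e_1^Tv\big),\qquad \varphi_p(x)=\varepsilon_p\rho_p^2\,\psi_p\Big(\frac{x-c_{p-1}}{\rho_p}\Big),$$

$$f^{(p)}(x)=\tfrac12x^TAx+\sum_{l=1}^p\varphi_l(x).$$

The support of $\varphi_p$ lies in the closed ball $\mathcal B_p$ with center $c_{p-1}$ and radius $\rho_p$.

Let $\mathcal G$ be the event that $\|E_p\|\le1/\delta_p$ for all $p$. By Markov's inequality, $\Pr(\mathcal G)\ge1-C\delta_0$. On $\mathcal G$, both the $C^2$ norm of $\varphi_p$ and the $\theta$-Hölder seminorm of its Hessian are at most $C\delta_p$. For small $\delta_0$, the limit $f=\lim_p f^{(p)}$ therefore belongs to $\mathcal F_\theta$.

On $\mathcal G$ we also have $\|A_p-A\|\le\delta_0$ and

$$\varepsilon_p\rho_p/3\le\|z_p\|\le\varepsilon_p\rho_p.\tag{15}$$

Thus $\mathcal B_{p+1}$ lies in the ball with center $c_{p-1}$ and radius $\rho_p/2$. By induction, $\nabla f^{(p)}(x)=A_p(x-c_p)$ on that ball. It follows that $x^*=\lim_p c_p$ and

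$$\|x^*-c_p\|\le\rho_{p+1}/2.\tag{16}$$

For any $x$, let $l\le p$ be the largest index with $x\in\mathcal B_l$, and let $l=1$ if there is none. We call $l$ the *level* of $x$. Since $\chi$ is radial,

$$\nabla f^{(p)}(x)\in\operatorname{span}\{A_{l-1}v,\ A_lv,\ v,\ e_1\},\qquad v=x-c_{l-1}.\tag{17}$$

**Step 2: Reduction to one stage.** Divide the evaluations into phases of length $Jq$, and divide each phase into $J$ stages of length $q$. Consider the auxiliary run in which the evaluations of phase $p$ are answered using $f^{(p)}$.

Fix a stage of phase $p$. Let $W$ be the span of the vectors $x_k-c_{p-1}$ from the earlier stages of this phase. Let $W_+$ be the corresponding span after the present stage. With $Q=7q$, we claim that

$$\operatorname{dist}(z_p,W_+)\ge\frac{\varepsilon_p\delta_p^2}{3}\operatorname{dist}(z_p,W)\tag{18}$$

holds on $\mathcal G$, outside an event of probability at most $Cp^q\delta_p^{1/(Q+1)}$. Here $C$ is independent of $\delta_0$.

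Assume this claim. For small $\delta_0$, a union bound shows that, with probability at least $1/2$, the event $\mathcal G$ occurs and (18) holds in every stage. By (13) and (15), each point of phase $p$ then satisfies

$$\|x_k-c_p\|=\|(x_k-c_{p-1})-z_p\|\ge2\rho_{p+1}.$$

Such a point lies outside the supports of all later perturbations. Hence the auxiliary run coincides with the true run on $f$. Equations (14) and (16) give (12), and Fubini's theorem supplies a fixed $f\in\mathcal F_\theta$.

It remains to prove (18). We drop the index $p$ from $z,\varepsilon,\delta,\rho$.

**Step 3: A fresh Gaussian vector.** Condition on the seed, on $A,E_1,\dots,E_{p-1}$, and on the products $E_p(x_k-c_{p-1})$ from the earlier stages of this phase. Call this information $\mathcal H$. It determines $W$, the current memory subspace, and the next evaluation point.

Let $\Pi$ be the projector onto $W^\perp$, and write

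$$E_p=E^\circ+E^\perp,\qquad E^\perp=\Pi E_p\Pi.$$

The matrix $E^\circ$ is determined by $\mathcal H$. Conditionally on $\mathcal H$, the matrix $E^\perp$ is a Gaussian symmetric matrix on $W^\perp$ with the original variances. This follows one query at a time from orthogonal invariance and the independence of the entries, as in [18].

Put $z^\circ=\varepsilon\rho(A_{p-1}+\varepsilon E^\circ)^{-1}e_1$. Write $\Pi z^\circ=hn$, where $h\ge0$ and $n\in W^\perp$ is a unit vector. If $h=0$, or if the inverse does not exist (which is impossible on $\mathcal G$), choose any $\mathcal H$-measurable unit vector $n\in W^\perp$.

On $\mathcal G$,

$$\|z-z^\circ\|=\varepsilon\|A_p^{-1}E^\perp z^\circ\|\le h/2.$$

Hence $|n^Tz|\ge h/2$ and $\operatorname{dist}(z,W)\le3h/2$, so that

$$|n^Tz|\ge\tfrac13\operatorname{dist}(z,W).\tag{19}$$

Let $U=(W+\operatorname{span}\{n\})^\perp$, and let $\xi$ be the projection of $E^\perp n$ onto $U$. Given $\mathcal H$, this vector is standard Gaussian on $U$ and independent of the other entries of $E^\perp$ in an adapted basis. Take a conditionally independent copy $\tilde\xi$, and put

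$$\zeta=\xi-\tilde\xi,\qquad \tilde E=E_p-n\zeta^T-\zeta n^T,\qquad \tilde A=A_{p-1}+\varepsilon\tilde E.$$

This resampling has two properties.

- Given $\mathcal H$, the matrix $\tilde E$ has the same law as $E_p$. In particular, $A$ is independent of the tuple consisting of the seed, $E_1,\dots,E_{p-1}$ and $\tilde E$.
- Given $\mathcal H$ and $\tilde E$, the vector $\zeta$ is Gaussian on $U$ with identity covariance.

We discard the event $\|\tilde E\|>1/\delta$, which has probability at most $C\delta$. On the rest of $\mathcal G$, we have $\|\tilde A-A\|\le1/4$. Since

$$A_p=\tilde A+\varepsilon(n\zeta^T+\zeta n^T),\tag{20}$$

the equation $A_pz=\varepsilon\rho e_1$ becomes

$$z=\varepsilon\rho\,\tilde A^{-1}e_1-\varepsilon(\zeta^Tz)\,\tilde A^{-1}n-\varepsilon(n^Tz)\,\tilde A^{-1}\zeta.\tag{21}$$

To violate (18), the method must therefore reproduce $\tilde A^{-1}\zeta$ modulo known directions.

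**Step 4: A stage is a short program.** Assume (i). We show that, on $\mathcal G$, every linear combination of the $q$ points of the stage is the output of a program with input $\zeta$, width $w=m+4$ and length $Q=7q$.

Two columns hold $\zeta$ and $n$. The last column is an accumulator, initially zero. Of the remaining $m+1$ columns, one is zero and the other $m$ span a space containing $\mathcal M_k$. In particular, $x_k=X\alpha$ for some $\alpha$. One evaluation takes at most seven instructions of the form (9).

- One instruction adds a multiple of $x_k$ to the accumulator.
- Four instructions add the terms of (17), multiplied by $P$, to the zero column. For example, a multiple of $PA_{l-1}(x_k-c_{l-1})$ uses the gate $PA_{l-1}$ and the vector $a_j=-PA_{l-1}c_{l-1}$. If $l=p$, we use $\tilde A$ in place of $A_p$.
- One instruction, with gate $P$, corrects this substitution. By (20), the correction is $P$ times a combination of $n$ and $\zeta$.
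- One instruction frees a column. Indeed, $\mathcal M_{k+1}$ lies in the image of a hyperplane of $\mathbb R^{m+1}$ under the $m+1$ columns. Every hyperplane has a basis $e_i+\lambda_ie_{i_0}$, $i\ne i_0$, for some $i_0$. So it suffices to add multiples of column $i_0$ to the others and erase it.

Unused instructions are given zero coefficients.

Given $\mathcal H$ and $\tilde E$, the program is determined by the levels of the $q$ points, which leaves at most $p^q$ possibilities. Each gate has the form $C_jA+D_j$, where $C_j$ and $D_j$ depend only on the levels and on $P,E_1,\dots,E_{p-1},\tilde E$. The matrix $B=\tilde A-A$ also depends only on these data.

By the first resampling property, Lemma 3 applies to each sequence of levels. Outside an event of probability $Cp^q\delta^{1/(Q+1)}$, all the programs therefore satisfy the hypothesis of Lemma 4, with $R=\tilde A^{-1}$ and $\nu=2wQ+2Q+3$.

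Now condition on $\mathcal H$ and $\tilde E$, and put

$$W'=W+\operatorname{span}\{c_{p-1},\ \tilde A^{-1}e_1,\ \tilde A^{-1}n\}.$$

Since $\dim W\le(J-1)q$ and $m\ge6$, condition (i) gives

$$\dim U-\dim W'\ge50mq+2q-4\ge(28m+126)q+3=\nu+2wQ.$$

By the second resampling property and Lemma 4, outside a further event of probability $Cp^q\delta$, every output $o$ of these programs satisfies

$$\operatorname{dist}(\tilde A^{-1}\zeta-o,\,W')>\delta^2.$$

Modulo $W'$, every element of $W_+$ is a linear combination of the points of the stage. Thus (21) gives

$$\operatorname{dist}(z,W_+)\ge\varepsilon\,|n^Tz|\,\delta^2.\tag{22}$$

Together with (19), this proves (18) in case (i).

In case (ii), the stage consists of one point, which is determined by $\mathcal H$. Take

$$W'=W_++\operatorname{span}\{\tilde A^{-1}e_1,\ \tilde A^{-1}n\}.$$

Then $\dim U-\dim W'\ge d-2J-2\ge1$. Apply Lemma 4 to the program of length zero with output zero, using $R=\tilde A^{-1}$ and $\nu=1$. This again gives (22), and hence (18). ∎

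The bound (12) holds at every evaluation point, so it also limits the best point found so far.

### D. THE OPTIMAL EFFICIENCY

*Theorem 3.* For $6\le m\le d$ and $0<\theta\le1$,

$$\frac{\ln(1+\theta m)}{28\,d}\le\mathcal E(d,m,\theta)\le\frac{312\,\ln(1+\theta m)}{d}.\tag{23}$$

For fixed $\theta$ and $m\to\infty$, uniformly in $d\ge m$,

$$(1-o(1))\frac{\ln m}{d}\le\mathcal E(d,m,\theta)\le(2+o(1))\frac{\ln m}{d}.\tag{24}$$

*Proof:* We repeatedly use $\ln(1+ax)\le a\ln(1+x)$ for $a\ge1$ and $x\ge0$.

For the left inequalities, apply Theorem 1 with $b=\lfloor(m-4)/2\rfloor\ge m/7$. With $J=b$, the denominator in (7) is at most $4d$, which gives (23). With $J=\lceil b/\ln b\rceil$, it is $(1+o(1))d$, which gives (24).

For the right inequality of (23), first suppose that $m\le d/52$. Use case (i) of Theorem 2 with $J=m$ and $q=\lfloor d/(52m)\rfloor$. Then $Jq\ge d/104$ and $J+1\le2m$. If $m>d/52$, use case (ii) with $J=\lfloor(d-3)/2\rfloor$. Then $J\ge d/6$ and $J+1\le52m$.

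For the right inequality of (24), first suppose that $d\ge100m\ln m$. Use case (i) with

$$q=\Big\lfloor\frac{d}{100m\ln m}\Big\rfloor,\qquad J=\Big\lfloor\frac d{2q}\Big\rfloor-25m.$$

Then $1\le J\le100m\ln m$ and $Jq\ge(d/2)(1-1/\ln m)$. If $d<100m\ln m$, then $\ln d=(1+o(1))\ln m$, and case (ii) with $J=\lfloor(d-3)/2\rfloor$ suffices. ∎

*Remark.* Theorem 3 has three consequences for methods of the form (2).

1. For Lipschitz Hessians and bounded $m$, the best efficiency is $\Theta(1/d)$. The $d$-step quadratic rate of conjugate gradients is optimal up to a constant factor in the number of evaluations. No update formula, regularization or line search within this class changes that.
2. For Lipschitz Hessians, a constant fraction of the full-memory efficiency is attainable if and only if $m\ge d^{\Omega(1)}$. Storage $O(d^{1+a})$ suffices for any fixed $a>0$.
3. For rough Hessians, with $\theta\le1/d$, the best efficiency is $\Theta(\theta m/d)$. It is proportional to the memory, and a constant fraction of the full-memory efficiency requires $\Omega(d)$ vectors.

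## IV. INCREMENTAL METHODS

We return to (1). A *cyclic incremental method with memory $m$* is defined as in Definition 1, except that iteration $k$ receives only the value and gradient of $f_{i_k}$, where $i_k=(k\bmod N)+1$. This is the order used in [1], [5]. The efficiency per pass is $N$ times the quantity in (3).

Let $\mathcal E_N(d,m,\theta)$ be the best efficiency per pass that can be guaranteed almost surely on all sums with convex $C^2$ components and $f\in\mathcal F_\theta$.

*Theorem 4.* For every $N\ge1$, $6\le m\le d$ and $0<\theta\le1$, the bounds (23) and (24) hold for $\mathcal E_N(d,m,\theta)$. The left inequalities are attained with $O(md)$ stored numbers, independently of $N$.

*Proof:* Run Algorithm 1 and accumulate each gradient during one pass. The partial sum occupies the vector already reserved for the incoming gradient. Theorem 1 then gives the left inequalities.

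For the right inequalities, take $f_1=Nf$ and $f_2=\dots=f_N=0$. An iteration with $i_k\ne1$ gives no information about $f$ and cannot enlarge $\mathcal M_k$. The points $x_0,x_N,x_{2N},\dots$ are therefore generated by a method with memory $m$ applied to $f$. Theorem 2 bounds the efficiency of this subsequence, and hence the efficiency per pass. ∎

*Remark.* The limited-memory scheme suggested in [1] keeps $r$ correction pairs for each of $g$ groups of components. It has memory $O(gr)$. Its worst-case efficiency per pass is therefore

$$O\!\left(\frac{\ln(1+\theta\min\{gr,d\})}{d}\right),$$

whatever rule selects the cubic parameters. Up to constants, the best attainable efficiency depends only on the total number of stored vectors. Separate matrices for the components are not needed to reach it.

## V. CONCLUSION

For methods that combine $m$ stored vectors linearly, the best R-order on strongly convex functions with $\theta$-Hölder Hessian is $\exp(\Theta(\ln(1+\theta m)/d))$. This holds per gradient evaluation for a single objective, and per pass for cyclic finite sums. An implicit SR1 matrix attains it, and a random objective shows that no choice of coefficients improves it by more than a constant in the exponent.

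The results are asymptotic and assume exact arithmetic. Algorithm 1 uses a Krylov basis that can be badly conditioned, and we make no claim about its floating-point behavior or running time. The lower bound does not cover adaptive coordinatewise scalings, or incremental methods that choose their own order of components. The factor two in (24) remains open.

## REFERENCES

[1] H. Chen, W.-H. Lam and S.-C. Chan, "On the convergence analysis of cubic regularized symmetric rank-1 quasi-Newton method and the incremental version in the application of large-scale problems," *IEEE Access*, 2019, doi:10.1109/ACCESS.2019.2935900.

[2] H. Y. Benson and D. F. Shanno, "Cubic regularization in symmetric rank-1 quasi-Newton methods," *Math. Program. Comput.*, vol. 10, 2018.

[3] H. Khalfan, R. Byrd and R. Schnabel, "A theoretical and experimental study of the symmetric rank-one update," *SIAM J. Optim.*, vol. 3, 1993.

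[4] H. Ye, D. Lin, Z. Zhang and X. Chang, "Explicit superlinear convergence rates of the SR1 algorithm," arXiv:2105.07162.

[5] A. Mokhtari, M. Eisen and A. Ribeiro, "IQN: An incremental quasi-Newton method with local superlinear convergence rate," *SIAM J. Optim.*, vol. 28, 2018.

[6] A. Lahoti, S. Senapati, K. Rajawat and A. Koppel, "Sharpened lazy incremental quasi-Newton method," arXiv:2305.17283.

[7] Z. Liu, L. Luo and B. K. H. Low, "Incremental quasi-Newton methods with faster superlinear convergence rates," arXiv:2402.02359.

[8] V. E. Shamanskii, "A modification of Newton's method," *Ukrainian Math. J.*, vol. 19, 1967.

[9] R. P. Brent, "Some efficient algorithms for solving systems of nonlinear equations," *SIAM J. Numer. Anal.*, vol. 10, 1973.

[10] A. I. Cohen, "Rate of convergence of several conjugate gradient algorithms," *SIAM J. Numer. Anal.*, vol. 9, 1972.

[11] D. C. Liu and J. Nocedal, "On the limited memory BFGS method for large scale optimization," *Math. Programming*, vol. 45, 1989.

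[12] Z. Gao, A. Mokhtari and A. Koppel, "Limited-memory greedy quasi-Newton method with non-asymptotic superlinear convergence rate," arXiv preprint, 2023.

[13] A. Marsden, V. Sharan, A. Sidford and G. Valiant, "Efficient convex optimization requires superlinear memory," in *Proc. COLT*, 2022.

[14] M. Menart, A. Nikolov and O. Shamir, "Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory," arXiv:2607.24827.

[15] Y. Dagan, G. Kur and O. Shamir, "Space lower bounds for linear prediction in the streaming model," arXiv:1902.03498.

[16] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[17] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and G. Villard, "Solving sparse rational linear systems," in *Proc. ISSAC*, 2006.

[18] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

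[19] R. H. Byrd, J. Nocedal and R. B. Schnabel, "Representations of quasi-Newton matrices and their use in limited memory methods," *Math. Programming*, vol. 63, 1994.

[20] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[21] R. Wongkew, "Volumes of tubular neighbourhoods of real algebraic varieties," *Pacific J. Math.*, vol. 159, 1993.
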